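\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fG}{f^{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Data Amplification:\\ A Short Proof via Gaussian Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hao, Orlitsky, Suresh, and Wu showed that every smooth additive property of a
discrete distribution can be estimated from $2n$ samples about as well as the
empirical estimator does from $n\sqrt{\log n}$ samples, whatever the
distribution. We give a short, self-contained proof, using a new linear-time
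estimator that treats small and large probabilities alike. A Poisson count is
converted exactly into a Gaussian observation, and the bias is then bounded by
one contour shift.

The proof also gives more. The additive slack falls from a power of $1/\log n$
to $e^{-\Omega(\sqrt{\log n})}$, and the amplification factor can be raised to
$\log^{1-\epsilon}n$ for the whole class of properties.
\end{abstract}

\section{Distribution Properties}

Let $D_\cX$ be the set of distributions on a countable alphabet $\cX$ of size
$k\le\infty$. An \emph{additive property} is a real-valued function on $D_\cX$
of the form
\[
f(p)\ed\sum_{x\in\cX}f_x(p_x).
\]
Shannon entropy, power sums, support coverage, and the $L_1$ distance to a known
distribution all have this form. The task is to estimate $f(p)$ from independent
samples of an unknown $p$.

\section{Recent Results}

We work with Poisson sampling. The sample $X^N$ has length $N\sim\Poi(n)$, so the
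symbol counts $N_x\sim\Poi(np_x)$ are independent. The \emph{loss} of an
estimator $\hat f$ is
\[
L_{\hat f}(p,n)\ed\EE\bigl(\hat f(X^N)-f(p)\bigr)^2.
\]
The \emph{empirical estimator} is $f^E\ed\sum_x f_x(N_x/N)$, with $f^E\ed0$ when
$N=0$.

Hao, Orlitsky, Suresh, and Wu~\cite{hosw} introduced \emph{data amplification}:
matching, for every $p$, the loss of $f^E$ on a larger sample. Their estimator
$f^*$ spends half the data on separating small probabilities from large ones.
For the small ones it truncates a power series and smooths it through a Bessel
integral. The analysis takes some twenty lemmas.

Hao and Li~\cite{hl} carried Bessel smoothing over to properties of several
distributions. Hao and Orlitsky~\cite{ho20} obtained amplification of order
$\log n$ for entropy and Lipschitz properties, among others, and
in~\cite{ho19} gave a general piecewise-polynomial estimator. These last two
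works also split the sample and the probability range, and they need min-max
polynomials and bounds on their coefficients.

For the particular problem of predicting the unseen species in a sample $t$ times
larger, the normalized error is known to be $n^{-\Theta(1/t)}$~\cite{osw,pw}. The
analysis of Polyanskiy and Wu~\cite{pw} is complex-analytic, as is the comparison
of Poisson and Gaussian channels with bounded inputs by Teh and
Polyanskiy~\cite{tp}.

\section{New Results}

We give a new proof of the amplification theorem, Theorem~1 of~\cite{hosw}.

\begin{theorem}\label{thm1}
Let $f$ satisfy the smoothness conditions of Section~\ref{smooth}. There is a
constant $C_f$ such that for all $n\ge3$ and $\epsilon\in(0,\frac12)$, an
explicit estimator $\hat f$ satisfies, for all $p\in D_\cX$,
\[
L_{\hat f}(p,2n)\le
\Bigl(1+\frac{1}{\log^\epsilon n}\Bigr)L_{f^E}\bigl(p,n\log^{\frac12-\epsilon}n\bigr)
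+C_f\min\Bigl\{\frac kn\log^\epsilon n+\tilde\cO\Bigl(\frac1n\Bigr),
\frac1{\log^\epsilon n}\Bigr\}.
\]
\end{theorem}

Both $C_f$ and the polylogarithmic factor in $\tilde\cO$ are determined by the
constants in the smoothness conditions. They do not depend on $k$, $p$, or
$\epsilon$. The leading factor in~\cite{hosw} is the slightly larger
$1+3/\log^\epsilon n$.

Choosing the estimator is part of the simplification. Our $\hat f$ is the
estimator $\fG$ of Section~\ref{est}, not the formula $f^*$ of~\cite{hosw}. Some
change is in fact necessary: for $f^*$ with its published parameters, $C_f$
cannot be independent of $\epsilon$ (Appendix~\ref{orig}).

Theorem~\ref{thm1} follows from a bound that holds for every amplification factor
$t$. It involves only the Lipschitz-type parameter $\ell_f$ of
Section~\ref{smooth}.

\begin{theorem}\label{thm2}
Let $n\ge3$, $t\ge1$, and $\ell>0$, and put $\delta\ed7t\,n^{-1/(25t)}$. If
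$f_x(0)=0$ for all $x$ and $\ell_f(1/(nt))\le\ell$, then for all $p\in D_\cX$,
\[
\sqrt{L_{\fG}(p,n)}\le\sqrt{L_{f^E}(p,nt)}
+\min\Bigl\{\sqrt{L_{f^E}(p,n)},\,4\ell\delta\Bigr\}+\frac{9\ell}{\sqrt n}.
\]
\end{theorem}

\section{Implications}

\paragraph{A single regime}
One estimate, Lemma~\ref{key}, controls the bias for all probabilities at once.
The proof therefore needs no probability threshold, series truncation, Bessel
function, polynomial approximation, or Chernoff bound. Beyond elementary
probability it uses only Cauchy's theorem.

\paragraph{Smaller slack}
For smooth properties and $t\le\sqrt{\log n}$, the last two terms in
Theorem~\ref{thm2} are $e^{-\Omega(\sqrt{\log n})}$. This is smaller than every
power of $1/\log n$.

\paragraph{Larger amplification}
For fixed $\epsilon\in(0,1)$ and $t=\log^{1-\epsilon}n$, the same two terms are
$e^{-\Omega(\log^\epsilon n)}$. Amplification by this factor was posed as a
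question in~\cite{hosw}, and~\cite{ho20} answered it for the properties treated
there. Theorem~\ref{thm2} gives it for all smooth properties.

\medskip
Section~\ref{smooth} recalls the smoothness conditions, Section~\ref{est} defines
the estimator, and Section~\ref{ext} gives two extensions. The appendix contains
the proofs.

\section{Smooth Properties}\label{smooth}

For $h\in(0,1]$, let
\[
\ell_f(h)\ed\sup_x\ \sup_{u\ne v\in[0,1]:\,\max\{u,v\}\ge h}
\frac{|f_x(u)-f_x(v)|}{|u-v|}.
\]
The conditions of~\cite{hosw} say that for some positive constants $A$, $B$,
$S_f$, and all $x$:
\begin{enumerate}
\item[(S1)] $f_x(0)=0$;
\item[(S2)] $\ell_f(h)\le A\log^B(e/h)$ for $h\in(0,1]$;
\item[(S3)] $|f_x(y+h)-2f_x(y)+f_x(y-h)|\le2S_fh$ whenever $h\ge0$ and
$y\pm h\in[0,1]$.
\end{enumerate}
The first two make each $f_x$ continuous. We set $f_x(y)\ed f_x(1)$ for $y>1$.

From now on $n,t,\ell,\delta$ are as in Theorem~\ref{thm2}, and $m\ed nt$. Then
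\begin{equation}\label{lip}
|f_x(u)-f_x(v)|\le\ell\,|u-v|\qquad
\text{for all $u,v\ge0$ with $\max\{u,v\}\ge1/m$.}
\end{equation}

\section{The Estimator \texorpdfstring{$\fG$}{fG}}\label{est}

As in~\cite{hosw}, we aim at
\[
\mu\ed\sum_x\EE\,f_x\Bigl(\frac{\Poi(mp_x)}{m}\Bigr),
\]
which is nearly the mean of the empirical estimator on $\Poi(m)$ samples. We
build it up from the increments
\[
a_x(u)\ed m\Bigl(f_x\Bigl(\frac{u+1}m\Bigr)-f_x\Bigl(\frac um\Bigr)\Bigr),
\qquad u=0,1,\dots,
\]
which satisfy $|a_x(u)|\le\ell$ by~\eqref{lip}.

Let $r\ed\sqrt{(\log n)/5}$. A \emph{draw at count $j$} is a pair $(U,W)$
generated as follows. Take independent
\[
Y\sim\sqrt{\chi^2_{2j+1}},\qquad Z\sim\mathcal N(0,1),\qquad
\xi\sim\mathrm{Unif}[0,r],
\]
and given these, let
\[
U\sim\Poi\bigl(t(Y+Z)^2/2\bigr),\qquad
W\ed\frac{2r}{\sqrt\pi}\,e^{\xi^2}\cos(2\xi Z).
\]
Here $U$ is a noisy guess at the symbol's count in a sample $t$ times larger, and
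the signed weight $W$ cancels the excess noise on average.

Make one independent draw for each sample point. For the $(j+1)$-th occurrence of
$x$, this is a draw $(U_{x,j},W_{x,j})$ at count $j$. The \emph{amplified sum} is
\[
T\ed\frac1n\sum_x\sum_{j=0}^{N_x-1}W_{x,j}\,a_x(U_{x,j}).
\]
It has very small bias for $\mu$, but it is noisier than $f^E$, which matters for
small alphabets. We therefore keep $f^E$ unless it is far from $T$:
\[
\fG\ed\operatorname{median}\bigl\{T-2\ell\delta,\ f^E,\ T+2\ell\delta\bigr\}.
\]

The estimator does not use $k$. It takes time $\cO(N)$, counting an evaluation of
$f_x$ or a standard random variate as one step. It is randomized, and its loss is
averaged over the draws as well. By Jensen's inequality the deterministic
estimator $\EE[\fG\mid X^N]$ satisfies the same loss bounds, though we claim
linear time only for the randomized form.

Several ingredients are borrowed. Approximating a derivative and then
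integrating, so that the bias for $x$ is proportional to $p_x$, is an idea
from~\cite{ho20}. The variable $Y$ comes from the classical description of the
noncentral chi-square law as a Poisson mixture~\cite[Ch.~29]{jkb}. The weight $W$
acts as a deconvolution kernel~\cite{sc}. It produces the sinc--Gauss kernel,
whose analysis by contour integration is familiar in sampling
theory~\cite{ss,tsm}. The final clipping is in the spirit of limited-translation
rules~\cite{em}. We prove all the facts that we need.

\section{Extensions}\label{ext}

\paragraph{Support size}
Normalized support size, $f_x(y)=\mathbf 1_{y>0}/k$, violates (S2). It is treated
separately in~\cite{hosw}, for distributions whose nonzero probabilities are at
least $1/k$. The bound of Theorem~\ref{thm1} holds in that setting too, if we use
$\fG$ when $k>n/\log n$ and $f^E$ otherwise.

\paragraph{Logarithmic amplification}
Suppose that each draw replaces $r$ by an independent $R\sim\mathrm{Unif}[r/2,r]$.
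Then for $1\le t\le(\log n)/100$, Theorem~\ref{thm2} holds with
$\delta=7n^{-1/(100t)}$. For a $1$-Lipschitz property and
$n^{-1/100}\le\gamma\le1/e$, slack $\cO(\gamma)$ thus allows amplification by
$\log n/(100\log(1/\gamma))$. The corresponding factor
in~\cite[Theorem~3]{ho20}, stated for absolute error, is $\gamma^2\log n$.

\section{Conclusion}

Data amplification reduces to one fact about a single Poisson variable: the mean
of any bounded function of $\Poi(t\lambda)$ can be estimated from $\Poi(\lambda)$
with small bias, uniformly in $\lambda$. We have not optimized the constants,
which are large, and we make no claim about performance at practical sample
sizes.

\appendix

\section{Outline}

Appendix~\ref{prelim} collects three standard facts. Appendices~\ref{bias}
and~\ref{dev} bound the bias and the deviation of $T$, and Appendix~\ref{main}
proves the two theorems. The last two appendices are not needed for them. We
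write $\|V\|_q\ed(\EE|V|^q)^{1/q}$.

\section{Preliminary Results}\label{prelim}

The first lemma, also used in~\cite{hosw}, replaces the sample length by its
mean.

\begin{lemma}\label{mod}
For a sample of length $N\sim\Poi(s)$ with $s\in\{n,m\}$, let
$F_s\ed\sum_xf_x(N_x/s)$. Then $\|f^E-F_s\|_2\le\ell/\sqrt s$.
\end{lemma}

\begin{proof}
Both estimators vanish if $N=0$. Otherwise~\eqref{lip} gives
$|f^E-F_s|\le\ell\sum_xN_x|1/N-1/s|=\ell|N-s|/s$. Finally, $\EE(N-s)^2=s$.
\end{proof}

\begin{lemma}\label{mom}
Let $N\sim\Poi(n)$ and $Q=\sum_xh_x(N_x)$, where $h_x(0)=0$ and
$|h_x(j+1)-h_x(j)|\le K/n$ for all $x,j$. Then $\|Q-\EE Q\|_4\le2K/\sqrt n$.
\end{lemma}

\begin{proof}
Let primes denote an independent copy of the sample. By Jensen's inequality,
$\|Q-\EE Q\|_4\le\|Q-Q'\|_4$. The differences $h_x(N_x)-h_x(N'_x)$ are
independent, symmetric, and at most $K|N_x-N'_x|/n$ in absolute value. In the
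expansion of $\EE(Q-Q')^4$ only even moments survive, so term by term,
\[
\EE(Q-Q')^4\le\frac{K^4}{n^4}\,\EE\Bigl(\sum_x(N_x-N'_x)\Bigr)^4
=\frac{K^4}{n^4}(12n^2+2n)\le\frac{16K^4}{n^2}.\qedhere
\]
\end{proof}

The third lemma is needed only for the $k/n$ term of Theorem~\ref{thm1}, and is
the only use of (S3). Its first step is the classical second-modulus bound for
Bernstein polynomials.

\begin{lemma}\label{emp}
Under {\rm(S1)--(S3)},
$\sqrt{L_{f^E}(p,n)}\le12S_f\sqrt{k/n}+5\ell/\sqrt n$. Here $k$ may be taken to
be the support size of $p$.
\end{lemma}

\begin{proof}
We first show that if $V\in[0,1]$ has mean $v$ and variance at most $\sigma^2$,
where $0<\sigma\le1$, then
\begin{equation}\label{bern}
|\EE f_x(V)-f_x(v)|\le8S_f\sigma.
\end{equation}
Let $h=1/\lceil1/\sigma\rceil\in[\sigma/2,\sigma]$, and let $\psi$ interpolate
$f_x$ linearly between the multiples of $h$. Suppose that $|f_x-\psi|$ attains its
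maximum $M$ at distance $d\le h/2$ from the nearest node. Applying (S3) at that
point with step $d$ gives $2M\le M+2S_fd$, so $M\le S_fh$. Also by (S3), the slope
of $\psi$ changes by at most $2S_f$ at each node. Hence, for a one-sided slope $c$
of $\psi$ at $v$,
\[
|\psi(V)-\psi(v)-c(V-v)|\le2S_f\bigl(1+|V-v|/h\bigr)|V-v|.
\]
Taking expectations bounds the left side of~\eqref{bern} by
$2S_fh+2S_f(\sigma+\sigma^2/h)\le8S_f\sigma$.

Given $N\ge1$, apply~\eqref{bern} with $V=N_x/N$ and $\sigma^2=p_x/N$. Since
$\sum_x\sqrt{p_x}\le\sqrt k$, the conditional bias of $f^E$ is at most
$8S_f\sqrt{k/N}$ in absolute value. When $N=1$ we have $|f^E|\le\ell$, so
$|f(p)|\le8S_f\sqrt k+\ell$, and this bounds the error when $N=0$. Therefore,
using $\EE[1/(N+1)]\le1/n$,
\[
|\EE f^E-f(p)|\le(8S_f\sqrt k+\ell)\,\EE\sqrt{\frac2{N+1}}
\le(8S_f\sqrt k+\ell)\sqrt{\frac2n}.
\]
By Lemma~\ref{mod}, and Lemma~\ref{mom} applied to $F_n$ with $K=\ell$, the
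standard deviation of $f^E$ is at most $3\ell/\sqrt n$. Add the two bounds.
\end{proof}

\section{Bounding the Bias of \texorpdfstring{$T$}{T}}\label{bias}

The next lemma is the main step.

\begin{lemma}\label{key}
Let $\lambda\ge0$, and let $(U,W)$ be a draw at a random count
$J\sim\Poi(\lambda)$. For every $a:\{0,1,\dots\}\to[-1,1]$,
\[
\bigl|\EE[Wa(U)]-\EE\,a(\Poi(t\lambda))\bigr|\le\delta.
\]
\end{lemma}

\begin{proof}
Let $\theta=\sqrt{2\lambda}$ and
\[
g(z)\ed e^{-tz^2/2}\sum_{u\ge0}a(u)\frac{(tz^2/2)^u}{u!}.
\]
For real $z$ this is $\EE\,a(\Poi(tz^2/2))$, so the quantity to be estimated is
$g(\theta)$. The function $g$ is even and entire, and for $z=v+iy$,
\begin{equation}\label{growth}
|g(z)|\le e^{t(|z|^2-\operatorname{Re}z^2)/2}=e^{ty^2}.
\end{equation}

\emph{From Poisson to Gaussian.}
Let $\varphi$ be the standard normal density. Given $J=j$, the density of $Y$ at
$s>0$ is $2\varphi(s)s^{2j}\,2^jj!/(2j)!$. Its unconditional density is therefore
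\[
\sum_{j\ge0}e^{-\theta^2/2}\frac{\theta^{2j}}{2^jj!}\cdot
2\varphi(s)\frac{s^{2j}\,2^jj!}{(2j)!}
=2\varphi(s)e^{-\theta^2/2}\cosh(\theta s)
=\varphi(s-\theta)+\varphi(s+\theta).
\]
Thus $Y$ is distributed as $|\theta+Z'|$, where $Z'$ is a further independent
standard normal. Moreover, $\EE[Wa(U)\mid Y=s]=\EE[Wg(s+Z)]$. The right side is
even in $s$, because $g$ is even and $W$ is even in $Z$. We may thus drop the
absolute value:
\[
\EE[Wa(U)]=\EE[Wg(\theta+V)],\qquad V\ed Z+Z'\sim\mathcal N(0,2).
\]

\emph{Averaging the weight.}
Given $V=v$, we have $Z\sim\mathcal N(v/2,1/2)$. For fixed $\xi$ the conditional
mean of $\cos(2\xi Z)$ is then $e^{-\xi^2}\cos(\xi v)$, and so
$\EE[W\mid V=v]=2\sin(rv)/(\sqrt\pi\,v)$. As $V$ has density
$e^{-v^2/4}/(2\sqrt\pi)$,
\[
\EE[Wa(U)]=\int_\RR H(v)\,\frac{\sin rv}{\pi v}\,dv,
\qquad H(z)\ed g(\theta+z)\,e^{-z^2/4}.
\]

\emph{Shifting the contour.}
By~\eqref{growth}, $|H(v+iy)|\le e^{(t+1/4)y^2-v^2/4}$. This decay in $v$ lets us
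move the principal-value integral of $H(z)e^{irz}/(\pi z)$ from $\RR$ to $\RR+iy$,
for any $y>0$. The pole at the origin contributes $iH(0)=ig(\theta)$. Since $H$ is
real on $\RR$, taking imaginary parts gives
\begin{equation}\label{contour}
\EE[Wa(U)]-g(\theta)=\operatorname{Im}\int_{\RR+iy}H(z)\,\frac{e^{irz}}{\pi z}\,dz.
\end{equation}
On the new line $|z|\ge y$. With $y=2r/(4t+1)$, the absolute value
of~\eqref{contour} is at most
\[
\frac{2}{\sqrt\pi\,y}\,e^{(t+1/4)y^2-ry}
=\frac{4t+1}{\sqrt\pi\,r}\,e^{-r^2/(4t+1)}\le7t\,n^{-1/(25t)},
\]
because $4t+1\le5t$, and $\sqrt\pi\,r>0.8$ for $n\ge3$.
\end{proof}

Integrating over $\lambda$ bounds the bias.

\begin{lemma}\label{biasT}
$|\EE T-\mu|\le\ell\delta$.
\end{lemma}

\begin{proof}
The derivative of $\PP(\Poi(\lambda)>j)$ in $\lambda$ is $\PP(\Poi(\lambda)=j)$.
Hence for every bounded sequence $c$ and every $s>0$,
\[
\frac1s\,\EE\sum_{0\le j<\Poi(sp_x)}c(j)=\int_0^{p_x}\EE\,c(\Poi(sy))\,dy.
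\]
Apply this with $s=n$ to $b_x(j)\ed\EE[W_{x,j}\,a_x(U_{x,j})]$. Apply it also with
$s=m$ to $a_x$, noting that $\frac1m\sum_{j<u}a_x(j)=f_x(u/m)$. We obtain
\[
\EE T-\mu=\sum_x\int_0^{p_x}
\bigl(\EE\,b_x(\Poi(ny))-\EE\,a_x(\Poi(tny))\bigr)\,dy.
\]
By Lemma~\ref{key} for $a_x/\ell$, each integrand is at most $\ell\delta$ in
absolute value, and $\sum_xp_x=1$.
\end{proof}

\section{Bounding the Deviation of \texorpdfstring{$T$}{T}}\label{dev}

\begin{lemma}\label{devT}
$\|T-\EE T\|_4\le6K/\sqrt n$, where $K\ed\ell\,n^{1/5}\sqrt{\log n}$.
\end{lemma}

\begin{proof}
Each term of $nT$ has absolute value at most $2r\ell e^{r^2}/\sqrt\pi\le K$. So
Lemma~\ref{mom} applies to
$Q\ed\EE[T\mid X^N]=\frac1n\sum_x\sum_{j<N_x}b_x(j)$, and gives
$\|Q-\EE Q\|_4\le2K/\sqrt n$.

Given the sample, $n(T-Q)$ is a sum of $N$ independent centered terms bounded by
$2K$, so its fourth moment is at most $3N^2(2K)^4$. Since $\EE N^2\le2n^2$, we get
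$\|T-Q\|_4\le4K/\sqrt n$.
\end{proof}

\section{Main Results}\label{main}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\Pi$ send a real number to the nearest point of
$[T-2\ell\delta,T+2\ell\delta]$, so that $\fG=\Pi(f^E)$. This map is
$1$-Lipschitz and its range has length $4\ell\delta$. Also, $\Pi(f(p))$ is at least
as close to $f(p)$ as $\Pi(\mu)$ is. Hence
\begin{align*}
|\fG-f(p)|&\le|\Pi(f^E)-\Pi(f(p))|+|\Pi(\mu)-f(p)|\\
&\le\min\{|f^E-f(p)|,\,4\ell\delta\}+|\mu-f(p)|+|\Pi(\mu)-\mu|.
\end{align*}
We bound the $2$-norms of these three terms. The first is at most the minimum in
the theorem. Since $\mu=\EE F_m$, Lemma~\ref{mod} bounds the second by
$\sqrt{L_{f^E}(p,m)}+\ell/\sqrt n$. For the third, Lemma~\ref{biasT} and the
inequality $z-c\le z^2/(4c)$ for $c>0$ give
\[
|\Pi(\mu)-\mu|=\bigl(|T-\mu|-2\ell\delta\bigr)_+
\le\bigl(|T-\EE T|-\ell\delta\bigr)_+\le\frac{(T-\EE T)^2}{4\ell\delta}.
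\]
By Lemma~\ref{devT}, together with $\delta\ge7n^{-1/25}$ and
$\log n\le n^{0.06}/(0.06e)$,
\[
\|\Pi(\mu)-\mu\|_2\le\frac{9\ell\log n}{n^{3/5}\,\delta}
\le\frac{9\ell\log n}{7n^{0.56}}\le\frac{8\ell}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Keep each of the $\Poi(2n)$ samples with probability $1/2$. On the resulting
$\Poi(n)$ samples, let $\hat f$ be $\fG$ with
\[
t=\log^{\frac12-\epsilon}n\in\bigl[1,\sqrt{\log n}\,\bigr],\qquad
\ell=A\log^B(en^2).
\]
Let $\Delta$ be the sum of the last two terms in Theorem~\ref{thm2}. The two
entries of the minimum, the first combined with Lemma~\ref{emp}, give
\begin{equation}\label{two}
\Delta\le12S_f\sqrt{\frac kn}+\frac{14\ell}{\sqrt n}
\qquad\text{and}\qquad
\Delta\le28\ell\sqrt{\log n}\;e^{-\sqrt{\log n}/25}+\frac{9\ell}{\sqrt n}.
\end{equation}
Neither bound involves $\epsilon$, and the second decays faster than every power of
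$1/\log n$. Thus $\Delta^2\le C\min\{(k+\ell^2)/n,\,1/\log n\}$, where $C$ depends
only on $A$, $B$, and $S_f$. Now square Theorem~\ref{thm2}, using
$(z+\Delta)^2\le(1+\eta)z^2+2\Delta^2/\eta$ with $\eta=\log^{-\epsilon}n\le1$:
\[
L_{\hat f}(p,2n)\le\Bigl(1+\frac1{\log^\epsilon n}\Bigr)L_{f^E}(p,nt)
+2C\min\Bigl\{\frac kn\log^\epsilon n+\frac{\ell^2\sqrt{\log n}}{n},\,
\frac1{\log^{1-\epsilon}n}\Bigr\}.
\]
As $1-\epsilon>\epsilon$, the theorem holds with $C_f=2C$.
\end{proof}

\section{Proofs of the Extensions}

\paragraph{Support size}
Here $\ell_f(1/m)=m/k$. If $k>n/\log n$, we may take $\ell=\log^{3/2}n$. The second
bound in~\eqref{two}, which does not use Lemma~\ref{emp}, gives
$\Delta^2=\cO(1/\log n)$. This is also $\cO(k/n)$, and the proof ends as before.
If $k\le n/\log n$, then $f(p)-f^E$ lies in $[0,1]$ and has mean at most
$e^{-n/k}\le1/n$. The loss of $f^E$ is then at most $1/n$.

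\paragraph{Logarithmic amplification}
Identity~\eqref{contour} holds for each value of $R$, and we average it. On
$\RR+iy$ we have $|\EE e^{iRz}|\le4e^{-ry/2}/(r|z|)$ and $\int|z|^{-2}\,|dz|=\pi/y$.
With $y=r/(4t+1)$, the error in Lemma~\ref{key} is therefore at most
\[
\frac4{ry}\,e^{(t+1/4)y^2-ry/2}=\frac{e^{-\kappa}}{\kappa},
\qquad\kappa\ed\frac{r^2}{16t+4}\ge\frac{\log n}{100t}\ge1.
\]
This is at most $n^{-1/(100t)}$. The bound on the weights is unchanged and the new
$\delta$ is still at least $7n^{-1/25}$, so the rest of the proof applies.

\section{The Original Estimator}\label{orig}

We explain why the constant for $f^*$ must depend on $\epsilon$, using the notation
of~\cite{hosw}. Its parameters are $t=\log^{1/2-\epsilon}n+1$ and
$s_0=c_2\log^{2\epsilon}n$, with $c_2\le1/121$ fixed. For large $n$, choose
$\epsilon$ so that $s_0=1$. Then $t=\Theta(\sqrt{\log n})$ and $u_{\max}=2t+1$.

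Let $f$ be entropy and let $p$ be uniform on $n/3$ symbols. By~\cite[Appendix~G.4]{hosw},
the mean of $f^*_S$ is within $\cO(e^{-2t}\log n)$ of the truncated sum $K_f$, and
\[
0\le K_f\le\cO(\log n)\cdot\PP(\Poi(3t)\le2t+1)=o(1).
\]
The mean of $f^*_L$ is at most $\PP(\Poi(3)>1)\log n=(1-4e^{-3})\log n$, whereas
$f(p)=\log(n/3)$. The loss of $f^*$ is thus $\Omega(\log^2n)$. By Lemma~\ref{emp},
the right side of Theorem~\ref{thm1} is $\cO(1)$. The example has $\epsilon\to0$,
so it does not affect the guarantee of~\cite{hosw} for fixed $\epsilon$.

\end{document}
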